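# A 25/16-Approximation Algorithm for the Generalized Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time 25/16-approximation algorithm for the maximum generalized assignment problem, which includes budgeted allocation with budgets that may not be exceeded. The algorithm earns 0.64 of the optimum. The best previous guarantee, obtained by Feige and Vondrák in 2006, exceeds $1-1/e\approx0.6321$ by a negligible constant. We also show that a solution of the configuration LP in which every assignment probability is at most $\rho$ can be rounded with an expected relative loss of $O(\rho^{1/3}\log^{2/3}(1/\rho))$. For small $\rho$, these are the solutions on which independent rounding performs worst.

## 1 Introduction

A search engine that allocates keywords to advertisers has to respect their budgets. In the *Budgeted Allocation* problem, a budget limits only what a bidder pays, so an allocation may overshoot it and forgo the excess. Azar, Birnbaum, Karlin, Mathieu and Nguyen [1] used this freedom to lower the approximation ratio from essentially $e/(e-1)$ to $3/2$. They pointed out that the same freedom is the main thing separating their problem from the *generalized assignment problem* (GAP), whose best ratio was barely below $e/(e-1)$. To our knowledge, that ratio has not been improved since.

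We describe GAP in the same language. There is a set $U$ of bidders and a set $V$ of keywords. Giving keyword $j$ to bidder $i$ earns a profit $b_{ij}\ge0$ and uses an amount $s_{ij}\ge0$, its *size*, of the bidder's budget $B_i>0$. An allocation gives each keyword to at most one bidder and exceeds no budget. The goal is to maximize the total profit. Budgeted Allocation with hard budgets is the case $s_{ij}=b_{ij}$.

The ratio $e/(e-1)$ comes from letting each bidder independently request a random feasible set, drawn from a solution of the configuration LP. If a keyword is spread thinly over many bidders, nobody requests it with probability about $1/e$. For general constraints on the bidders this loss cannot be avoided. We show that for budget constraints it can.

### 1.1 Our Results

We give a deterministic 25/16-approximation algorithm for GAP, with no assumption on sizes, profits or budgets (Section 2). The guarantee holds against the configuration LP, so it also bounds the integrality gap. The ratio drops from about 1.582 to 1.5625. It remains well above the ratios known for budgets that may be exceeded.

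We then show that thinly spread solutions can be rounded almost without loss (Section 3). Suppose that a solution of the configuration LP assigns each keyword to each bidder with probability at most $\rho\le1/2$. Then a randomized algorithm, running in time polynomial in the input size and $1/\rho$, recovers a $1-O(\rho^{1/3}\log^{2/3}(1/\rho))$ fraction of its value in expectation. It is enough that the bound $\rho$ holds on average, weighted by profit.

### 1.2 Related Work

A 2-approximation for GAP follows from the rounding of Shmoys and Tardos [2], as observed by Chekuri and Khanna [3]. Fleischer, Goemans, Mirrokni and Sviridenko [4] obtained $e/(e-1)+\epsilon$ for every $\epsilon>0$. Feige and Vondrák [5] obtained $e/(e-1)-\epsilon_0$, where $\epsilon_0$ is usually quoted as about $10^{-180}$. They also showed that the integrality gap of the configuration LP is at least $5/4$. Approximating GAP within a factor smaller than $11/10$ is NP-hard [6]. Viswanathan [7] gives a stronger bound under the Unique Games Conjecture.

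For budgets that may be exceeded, the ratio of [1] was improved to $4/3$ by Chakrabarty and Goel [6] and by Srinivasan [8], and then slightly by Kalaitzis [9]. For submodular welfare with demand queries, a guarantee of 0.64443 appears in [10]. It does not apply to GAP, because the value of the best feasible subset of a set of keywords need not be submodular. Independent sampling of configurations has also been surpassed for throughput maximization [11, 12].

We use several earlier ideas. Rounding by a matching between keywords and slots is due to [2]. Moving a keyword into the place of a larger one underlies linear and harmonic grouping in bin packing [13, 14]. Reusing the budget that a rounding step frees is central to both [1] and [5]. The main new ingredient is Lemma 4, which turns most requests for whole keywords into twice as many requests for half keywords.

## 2 The 25/16-Approximation Algorithm

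### 2.1 High-level Idea

Scale the sizes so that every budget is 1. A *configuration* of bidder $i$ is a set $C\subseteq V$, possibly empty, with $\sum_{j\in C}s_{ij}\le1$. The configuration LP has a variable $y_{iC}$ for each bidder and each of its configurations. Writing $x_{ij}=\sum_{C\ni j}y_{iC}$, it is

$$\max\ \sum_{i,j}b_{ij}x_{ij}\quad\text{s.t.}\quad
\begin{cases}\sum_C y_{iC}=1&\forall i\in U\\ \sum_i x_{ij}\le1&\forall j\in V\\ \mathbf y\ge0 .\end{cases}$$

We denote the objective value by $\operatorname{val}(\mathbf y)$. For every fixed $\epsilon>0$, a feasible solution of polynomial support whose value is at least $1-\epsilon$ times the LP optimum can be found in deterministic polynomial time [4].

Our bidders do not commit to sets of keywords. They divide their budgets into slots, and a matching fills the slots afterwards.

**Definition 1.** *An* offer *of bidder $i$ is a list of* slots, *whose sizes sum to at most 1, filled with fractions of keywords. Each slot holds at most one unit in total, and it may hold keyword $j$ only if its size is at least $s_{ij}$. We write $z_{ij}$ for the total amount of keyword $j$ in the slots.*

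A configuration is an offer in which each of its keywords fills a slot of its own size. Given one offer from each bidder, define

$$\Phi(\mathbf z)=\sum_{j\in V}\int_0^\infty\min\Big(1,\sum_{i:\,b_{ij}>\tau}z_{ij}\Big)\,d\tau .$$

**Lemma 2.** *Given one offer from each bidder, an allocation of profit at least $\Phi(\mathbf z)$ can be found in polynomial time.*

*Proof.* Join keyword $j$ to every slot of bidder $i$ of size at least $s_{ij}$, by an edge of weight $b_{ij}$. Every matching in this bipartite graph is an allocation.

For each keyword $j$, go through the bidders in non-increasing order of $b_{ij}$. Accept the amounts $z_{ij}$ until one unit has been accepted, taking the last amount only in part if necessary. The accepted amounts $z'_{ij}$ form a fractional matching. For every $\tau$,

$$\sum_{i:\,b_{ij}>\tau}z'_{ij}=\min\Big(1,\sum_{i:\,b_{ij}>\tau}z_{ij}\Big).$$

Integrating over $\tau$ and summing over $j$ shows that this fractional matching has weight $\Phi(\mathbf z)$. The bipartite matching polytope is integral, so a maximum-weight matching is at least as heavy. □

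Consider a keyword that is fully assigned and spread over very many bidders. If they sample configurations, it receives roughly a Poisson number of whole offers with mean 1, and the expected accepted amount is $1-1/e$. If it instead receives half offers at twice the rate, the expected accepted amount is $1-2/e^2\approx0.729$.

We show that a bidder can make this exchange at the cost of a factor $8/9$ in the expected amounts. The exchange is less complete for keywords with large $x_{ij}$, but plain sampling already beats $1-1/e$ on those. The algorithm tries both roundings.

### 2.2 The Algorithm

**Theorem 3.** *Given an explicitly listed feasible solution $\mathbf y$ of the configuration LP, steps 2–4 of Algorithm 1 find, in deterministic polynomial time, an allocation of profit at least $0.6404\operatorname{val}(\mathbf y)$. Hence Algorithm 1 is a 25/16-approximation for GAP.*

> **Algorithm 1:** 25/16-approximation algorithm for GAP
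>
> **Input:** Bidders $U$, keywords $V$, sizes, profits and budgets.
>
> **Output:** An allocation.
>
> 1. Find a solution $\mathbf y$ of the configuration LP within a factor $1-1/2000$ of optimal.
> 2. For each bidder $i$, form two random offers: a configuration $X_i$ drawn from $(y_{iC})_C$, and the offer $Z_i$ of Lemma 4. Different bidders are independent.
> 3. By conditional expectations, find an outcome of $\mathbf X$ with $\Phi\ge\mathbb E\,\Phi(\mathbf X)$, and an outcome of $\mathbf Z$ with $\Phi\ge\mathbb E\,\Phi(\mathbf Z)$.
> 4. Apply Lemma 2 to both outcomes and return the better allocation.

The analysis needs one lemma about a single bidder and one about a single keyword. The first is proved in Section 2.3.

**Lemma 4.** *Fix a bidder and an explicitly listed distribution over its configurations, and let $x_j$ be the probability that the configuration contains $j$. In polynomial time one can list the distribution of a random offer $Z$ such that, for every keyword $j$,*

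$$Z_j\in\{0,\tfrac12,1\},\qquad \mathbb E Z_j=\tfrac89\,x_j,\qquad \Pr[Z_j=1]\le\tfrac89\cdot7x_j^2 .$$

**Lemma 5.** *Let $x_1,\dots,x_n\ge0$ have sum $\mu\le1$. Let $X_1,\dots,X_n\in\{0,1\}$ be independent with $\mathbb EX_i=x_i$. Let $Z_1,\dots,Z_n\in\{0,\frac12,1\}$ be independent with $\mathbb EZ_i=\frac89x_i$ and $\Pr[Z_i=1]\le\frac89\cdot7x_i^2$. Then*

$$\tfrac45\,\mathbb E\min\Big(1,\sum_iX_i\Big)+\tfrac15\,\mathbb E\min\Big(1,\sum_iZ_i\Big)\ \ge\ 0.6404\,\mu .$$

*Proof.* Put $\kappa=8/9$, and define the expected shortfalls

$$D_X=\mathbb E\Big(1-\sum_iX_i\Big)^+,\qquad D_Z=\mathbb E\Big(1-\sum_iZ_i\Big)^+ .$$

We must show that $\frac45D_X+\frac15D_Z\le1-0.6404\mu$. Consider two cases.

*Case $\mu\le1/2$.* For numbers $z_i\in[0,1]$ we have $(1-\sum_i z_i)^+\le\prod_i(1-z_i)$. By independence, both shortfalls are therefore at most $e^{-\kappa\mu}$. By concavity,

$$1-e^{-\kappa\mu}\ge2(1-e^{-4/9})\mu\ge0.7\mu .$$

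*Case $\mu>1/2$.* Let

$$f_i=\min(x_i,7x_i^2),\qquad t_i=x_i-f_i,\qquad \varphi=\sum_if_i\in[0,\mu].$$

Since $x_i^2\ge f_i/7$,

$$D_X=\prod_i(1-x_i)\le\exp\Big(-\mu-\tfrac12\sum_ix_i^2\Big)\le e^{-\mu-\varphi/14}.\tag{1}$$

The hypotheses give $\Pr[Z_i=1]\le\kappa f_i$. Moving probability from the value $\frac12$ equally to the values 0 and 1 preserves the mean and, by convexity, cannot decrease $D_Z$. So we may assume that $\Pr[Z_i=1]=\kappa f_i$ and $\Pr[Z_i=\frac12]=2\kappa t_i$.

Then $Z_i$ is nonzero with probability $a_i=\kappa(x_i+t_i)$. If $t_i=0$, then $a_i\le8/9$. If $t_i>0$, then $a_i=\kappa(2x_i-7x_i^2)\le8/63$. A shortfall occurs only when $\sum_iZ_i$ is 0 or $\frac12$, so

$$D_Z=(1+H)\prod_i(1-a_i),\qquad\text{where } H=\sum_i\frac{\kappa t_i}{1-a_i}.$$

Applying $u\le e^{u-1}$ to $u=\frac58(1+H)$ gives $1+H\le\frac85e^{-3/8}e^{5H/8}\le1.1\,e^{5H/8}$. Hence

$$D_Z\le1.1\exp\sum_i\Big(\ln(1-a_i)+\frac58\cdot\frac{\kappa t_i}{1-a_i}\Big).\tag{2}$$

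We bound one term of this sum, dropping the index. If $t>0$, then $\frac{5}{8(1-a)}\le\frac34$. Together with $t\le x$, this gives, whether or not $t=0$,

$$\frac58\cdot\frac{\kappa t}{1-a}-\frac58\kappa t
\ \le\ \frac34\kappa ta
\ =\ \frac34\kappa^2t(x+t)
\ \le\ \kappa^2t\Big(x+\frac t2\Big)
\ =\ \frac{a^2-\kappa^2x^2}{2}.$$

Since $\ln(1-a)\le-a-a^2/2$, the term is at most

$$-a+\frac58\kappa t-\frac{\kappa^2x^2}2
=-\frac{11}9x+\frac f3-\frac{32}{81}x^2
\le-\frac{11}9x+\frac5{18}f .$$

The last step uses $x^2\ge f/7$ and $32/567\ge1/18$. Substituting into (2) and combining with (1),

$$\tfrac45D_X+\tfrac15D_Z\le g(\mu,\varphi):=0.8\,e^{-\mu-\varphi/14}+0.22\,e^{-11\mu/9+5\varphi/18}.$$

The function $g(\mu,\varphi)+0.6404\mu$ is convex, so its maximum over the region $\frac12\le\mu\le1$, $0\le\varphi\le\mu$ is attained at a corner. The corner values satisfy

$$g(\tfrac12,0)<0.61,\qquad g(\tfrac12,\tfrac12)<0.61,\qquad g(1,0)<0.3592,\qquad g(1,1)<0.3596 .$$

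In each case $g+0.6404\mu<1$. □

*Proof of Theorem 3.* Fix a keyword $j$ and a threshold $\tau\ge0$. By Lemma 4 and the LP constraint for $j$, Lemma 5 applies to the variables $X_{ij}$ and $Z_{ij}$ of the bidders with $b_{ij}>\tau$. Integrating over $\tau$ and summing over $j$ gives

$$\tfrac45\,\mathbb E\,\Phi(\mathbf X)+\tfrac15\,\mathbb E\,\Phi(\mathbf Z)\ \ge\ 0.6404\sum_j\int_0^\infty\sum_{i:\,b_{ij}>\tau}x_{ij}\,d\tau\ =\ 0.6404\operatorname{val}(\mathbf y).$$

So one of the two expectations is at least $0.6404\operatorname{val}(\mathbf y)$. By Lemma 2, so is the profit returned.

To implement step 3, note that $\Phi$ is a weighted sum of at most $|U||V|$ terms $\min(1,S)$, where $S$ is a sum of independent variables with values in $\{0,\frac12,1\}$. Such a term has expectation $1-\Pr[S=0]-\frac12\Pr[S=\frac12]$. This can be computed exactly, also after some offers have been fixed. Each bidder has polynomially many possible offers. We can therefore fix the bidders one at a time without decreasing the conditional expectation.

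Finally, $0.6404\,(1-1/2000)>16/25$. □

### 2.3 The Rounding Subroutines

This section proves Lemma 4. We drop the bidder's index and set $\delta=1/28$.

We work with a space of *scenarios*, each of which will become an offer, and write $|E|$ for the weight of a set $E$ of scenarios. The *ordinary* scenarios have total weight 1 and carry configurations according to the given distribution. Let $I_j$ be the set of ordinary scenarios whose configuration contains $j$, so that $|I_j|=x_j$. A scenario may be split into two copies that share its weight. Thus any set contains a subset of any prescribed smaller weight.

We will add *reserve* scenarios of total weight $1/8$ and construct offers with two properties.

* **(a)** Keyword $j$ is offered in amount $0$, $\frac12$ or $1$ in each scenario, and the weighted total of these amounts is $x_j$.
* **(b)** The scenarios that offer $j$ in amount 1 have weight at most $x_j^2/(4\delta)=7x_j^2$.

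Dividing all weights by $9/8$ then gives Lemma 4. We will use the inequality

$$(x-\delta)^+\le x^2/(4\delta).\tag{3}$$

Fix an order of the keywords by non-increasing size, ignoring those with $x_j=0$. A keyword is *large* if $s_j>\delta$ and *small* otherwise. In an ordinary scenario, each of the two classes will use only the part of the budget that it occupies in the configuration.

#### The Reserve

Define five *kits*, each occupying at most half of the budget.

| Kit | Contents |
|---|---|
| $K_1$ | slots of sizes $\frac13,\frac17$ |
| $K_2$ | slots of sizes $\frac15,\frac19,\frac1{11},\frac1{13}$ |
| $K_3$ | slots of sizes $\frac1{15},\frac1{17},\dots,\frac1{27}$ |
| $K_4$ | 14 slots of size $\delta$ |
| $K_5$ | an undivided space of size $\frac12$ |

One reserve scenario has weight $\delta$ and a single slot of size 1. Five more have weight $\delta/2$ each and carry the pairs

$$\{K_1,K_4\},\quad\{K_2,K_4\},\quad\{K_2,K_5\},\quad\{K_3,K_5\},\quad\{K_1,K_3\}.$$

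The total weight of the reserve is $7\delta/2=1/8$. Each kit is present on weight exactly $\delta$, and no scenario carries both $K_4$ and $K_5$.

#### Large Keywords

The *rank* of a keyword in a configuration is its position there in the fixed order. A keyword of rank $r$ has size at most $1/r$, so large keywords have rank at most 27.

*Rounding.* Give each ordinary scenario a slot of size $s_j$ for each large keyword $j$ of its configuration. We call it the *own slot* of $j$.

For each $r\le27$ we maintain a *pool* $O_r$. This is a set of scenarios of weight $\delta$, each of which has half of one slot set aside for the pool. Initially, the reserve slot of size $1/(2q-1)$ sets aside one half for pool $2q-1$ and, if $q\le13$, the other half for pool $2q$.

Process the large keywords in order. For keyword $j$, choose $H\subseteq I_j$ of weight $\min(x_j,\delta)$, taking first the scenarios in which the rank of $j$ is largest. Let $H_r$ be the part of $H$ in which $j$ has rank $r$. On $I_j\setminus H$, put all of $j$ in its own slot. Then, for each $r$ with $|H_r|>0$, in increasing order:

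1. Choose $G_r\subseteq O_r$ of weight $|H_r|$, disjoint from $I_j$ and from the sets $G_{r'}$ already chosen for $j$.
2. On $G_r$, put half of $j$ in the half slot set aside for pool $r$.
3. On $H_r$, put half of $j$ in its own slot, and set aside the other half of that slot for pool $r$.
4. Replace $O_r$ by $(O_r\setminus G_r)\cup H_r$.

*Analysis.* An ordinary scenario enters $O_r$ only when its keyword of rank $r$ is processed. So when step 1 is reached, $j$ has rank greater than $r$ in every scenario of $O_r\cap I_j$. Because $|H_r|>0$, the choice of $H$ implies that all these scenarios belong to $H$. The weight available in step 1 is therefore at least

$$\delta-\sum_{r'>r}|H_{r'}|-\sum_{r'<r}|H_{r'}|\ \ge\ |H_r| ,$$

so $G_r$ exists. The same observation shows that $H_r$ is disjoint from $O_r$, so step 4 keeps $|O_r|=\delta$.

The slot used in step 2 is large enough. If it is a reserve slot, its size is at least $1/r\ge s_j$. Otherwise it is the own slot of an earlier keyword.

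Keyword $j$ is offered in amount 1 on $I_j\setminus H$. It is offered in amount $\frac12$ on $H$ and on $\bigcup_rG_r$, which is disjoint from $I_j$ and has weight $|H|$. This proves (a), and (b) follows from (3).

#### Small Keywords

A configuration may contain arbitrarily many small keywords, so we cannot afford a pool for every rank. Instead we move many halves together. One half from each scenario needs separate treatment.

*Rounding.* We first choose *leaders* and *followers*. Initially no scenario has a leader. Process the small keywords in order. Let $W_j$ be the set of scenarios in $I_j$ that have no leader when $j$ is reached.

* If $|W_j|>\delta$, call $j$ *frequent*. Make it the leader on a subset $L_j\subset W_j$ of weight $\delta$. On $I_j\setminus L_j$, put all of $j$ in a slot of size $s_j$.
* Otherwise, make $j$ the leader on $L_j=W_j$ and a follower on $I_j\setminus L_j$.

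Consider a scenario with leader $j_1$ and followers $j_2,\dots,j_k$, in order. Put one half of each of these keywords in the scenario itself: $j_1$ and $j_2$ share a slot of size $s_{j_1}$, $j_3$ and $j_4$ share a slot of size $s_{j_3}$, and so on. This frees budget

$$F=s_{j_2}+s_{j_4}+\cdots\ \le\ \tfrac12 .$$

The second halves of the followers form the scenario's *parcel*. In it, $j_2$ and $j_3$ share a slot of size $s_{j_2}$, $j_4$ and $j_5$ share a slot of size $s_{j_4}$, and so on. The parcel occupies budget exactly $F$. A scenario without followers has an empty parcel and $F=0$.

It remains to place the second halves of the leaders, and the parcels.

1. *Leaders.* Identify the scenarios carrying $K_4$ with a circle of circumference $\delta$. Lay consecutive half-open arcs of lengths $|L_j|$ around it, as in the wrap-around rule [15]. Offer half of $j$ on its arc, using the slots of $K_4$.
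2. *Parcels.* Identify the ordinary scenarios with $[0,1)$, arranged in non-increasing order of $F$. The scenario at position $u$ draws $\xi$ uniformly from $[0,2\delta]$. If $u+\xi<1$, it receives the parcel of position $u+\xi$. In addition, each scenario carrying $K_5$ receives the parcel of a position $v\in[0,2\delta]$, drawn with probability density $(1-v/(2\delta))/\delta$.

The random choices in step 2 are recorded by splitting scenarios.

*Analysis.* The sets $L_j$ are disjoint, so the arcs have total length at most $1=28\delta$. Each point of the circle therefore receives at most 28 halves of small keywords, and these fit in the 14 slots of $K_4$. No arc overlaps itself, since $|L_j|\le\delta$.

Every parcel fits where it is placed, because $F(u+\xi)\le F(u)$ and $F\le\frac12$. Ordinary scenarios receive the parcel of position $v$ with density $\min(1,v/(2\delta))$. Reserve scenarios receive it with density $(1-v/(2\delta))^+$. The two densities add up to 1, so each parcel is received on exactly the weight on which it was created. Hence the weighted total amount of every small keyword $j$ is $x_j$.

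A frequent keyword $j$ lies in no parcel. It is offered in amount $\frac12$ on $L_j$ and on its arc. It is offered in amount 1 on $I_j\setminus L_j$, which has weight $x_j-\delta$. So (a) holds, and (b) follows from (3).

Now let $j$ be a small keyword that is not frequent. It is offered in halves from three sources: its own scenarios $I_j$, its arc in $K_4$, and parcels. Each scenario receives at most one parcel, and those carrying $K_4$ receive none. So no scenario holds more than two halves of $j$, which proves (a). Two halves meet only when a position $u\in I_j$ receives the parcel of a position $v\in I_j$ with $v\ge u$. This happens on weight at most

$$\frac1{2\delta}\cdot\operatorname{area}\{(u,v)\in I_j\times I_j:\ u\le v\}=\frac{x_j^2}{4\delta},$$

which proves (b).

#### Running Time

We store the scenarios as a weighted list. Choosing a subset of prescribed weight splits at most one entry, as does placing the endpoint of an arc. So each keyword causes a bounded number of splits. Until the parcels are placed, the weights are multiples of one common unit of polynomial bit length.

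Placing the parcels creates at most one entry for each ordered pair of existing entries, and one more for each entry that may receive no parcel. The new weights are integrals of piecewise linear functions with rational breakpoints. The whole list can therefore be computed in polynomial time. This completes the proof of Lemma 4. □

## 3 Nearly Lossless Rounding of Spread Solutions

When the $x_{ij}$ are very small, a bidder can offer much smaller fractions than halves while giving up very little. The total offered for each keyword is then concentrated around its mean.

**Theorem 6.** *Let $0<\rho\le1/2$, and let $\mathbf y$ be an explicitly listed feasible solution of the configuration LP with*

$$\sum_{i,j}b_{ij}x_{ij}^2\le\rho\operatorname{val}(\mathbf y).$$

*(This holds if every $x_{ij}\le\rho$.) A randomized algorithm, running in time polynomial in the input size and $1/\rho$, finds an allocation of expected profit at least*

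$$\Big(1-O\big(\rho^{1/3}\log^{2/3}(1/\rho)\big)\Big)\operatorname{val}(\mathbf y).$$

The theorem fails if budgets are replaced by arbitrary downward-closed constraints, as a standard example shows. Let the keywords be the points of $\{1,\dots,n\}^n$, each of profit 1, and let bidder $i\le n$ take any set of points that agree in coordinate $i$. The LP assigns everything, with all $x_{ij}=1/n$. No allocation earns more than a $1-(1-1/n)^n$ fraction of that value.

Our proof uses a known result on bin packing. A *fractional packing* of a list of objects with sizes in $[0,1]$ puts non-negative weights on multisets of objects of total size at most 1. Every object must be covered with weight at least 1, counting multiplicities. The value of the packing is its total weight.

**Theorem 7 ([14]).** *There is a constant $c>0$ such that, for every $k\ge2$, a list with a fractional packing of value at most $k$ can be packed in polynomial time into at most $k+c\log^2k$ unit bins.*

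*Proof of Theorem 6.* Let $k\ge2$ be an integer, chosen below. Put $d=\lceil c\log^2k\rceil+1$ and $\theta=k/(k+d)$.

*Rounding.* Fix a bidder $i$. Lay consecutive intervals $J_j$ of lengths $x_{ij}$ on a line, in non-increasing order of $s_{ij}$. Cut their union into consecutive groups $G_1,G_2,\dots$ of length $1/k$, the last possibly shorter. For each group $G_t$ create a slot $t$, whose size is the largest size of a keyword meeting $G_t$ in positive length. Put an amount $k|J_j\cap G_t|$ of each keyword $j$ in this slot.

Slots $2,3,\dots$ have a fractional packing of value $k$. To see this, draw a configuration from $(y_{iC})_C$. Replace each of its keywords $j$ by slot $t+1$ with probability $|J_j\cap G_t|/x_{ij}$, discarding it if $G_t$ is the last group. No size increases, so the resulting multiset fits in a unit bin. Each slot $t+1$ appears $|G_t|=1/k$ times in expectation. Scaling this distribution by $k$ gives the fractional packing.

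By Theorem 7, with one extra bin for slot 1, all the slots fit in $k+d$ unit bins, some possibly empty. The bidder chooses one of these bins uniformly at random, independently of the other bidders, and takes it as its offer $Z_i$. We then apply Lemma 2.

*Analysis.* We have $\mathbb EZ_{ij}=\theta x_{ij}$ and $0\le Z_{ij}\le kx_{ij}$. Hence $\operatorname{Var}Z_{ij}\le k\theta x_{ij}^2$.

Fix a keyword $j$ and a set $T$ of bidders. Let $S=\sum_{i\in T}Z_{ij}$ and $\nu=\mathbb ES\le\theta<1$. The inequality $(S-1)^+\le(S-\nu)^2/(4(1-\nu))$ gives

$$\mathbb E\min(1,S)\ \ge\ \nu-\frac{\operatorname{Var}S}{4(1-\theta)}\ \ge\ \theta\sum_{i\in T}x_{ij}-\frac{k^2}{4d}\sum_{i\in T}x_{ij}^2 .$$

Take $T=\{i:b_{ij}>\tau\}$, integrate over $\tau$ and sum over $j$. Since $\theta\ge1-d/k$,

$$\mathbb E\,\Phi(\mathbf Z)\ \ge\ \Big(1-\frac dk-\frac{k^2\rho}{4d}\Big)\operatorname{val}(\mathbf y).$$

Choose $k=\max\big(2,\lceil\rho^{-1/3}\log^{4/3}(1/\rho)\rceil\big)$. Then $d=\Theta(\log^2(1/\rho))$, and both error terms are $O(\rho^{1/3}\log^{2/3}(1/\rho))$. □
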